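# The Price of One-Pass SGD: Tight $T^{3/4}$ Violation Bounds for Linearized Networks with Query-Based Confidence Bands

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural methods for black-box optimization with unknown constraints can train each surrogate by one pass of stochastic gradient descent (SGD) and discard the points whose lower confidence bound is positive. Regret and violation of order $\gamma_T\sqrt T$ have been claimed for this design, where $\gamma_T$ is the maximum information gain. We determine what it can guarantee in the linearized (neural tangent) model. We allow step sizes in $[0,1]$ and confidence bands that are arbitrary functions of the queries, provided that the band is valid under all adaptive sampling.

A new band gives regret and violation $\tilde O(\sqrt{\gamma_T}\,T^{3/4})$. The violation bound holds for any acquisition rule, and this guarantee is tight up to logarithms. For linear features of dimension $\log T\lesssim p\lesssim\sqrt T$ and failure probability $O(T^{-2})$, every step-size rule and valid band can suffer violation $\Omega(\sqrt p\,T^{3/4})$. The optimizer in this example knows the objective and greedily queries the best point it has never rejected. For the ReLU tangent kernel and the greedy optimizer without such memory, we prove violation $\Omega(T^{3/4})$ on three points and $\Omega(T^{1-1/(2d+2)})$ on the sphere $\mathbb S^{d-1}$.

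## 1 INTRODUCTION

In constrained black-box optimization, the objective and the constraints are learned from the same noisy queries. A standard approach keeps a confidence band for each constraint and searches only where every lower confidence bound (LCB) is nonpositive. With kernel ridge regression at the centre of the bands, Xu et al. [2023] bound the regret and each cumulative violation by $O(\gamma_T\sqrt T)$.

Phan-Trong et al. [2025] propose Neural-CBO, which puts a wide network at the centre instead. The network takes one SGD step per observation and never revisits old data. They keep the elliptical band of ridge regression and state the same $O(\gamma_T\sqrt T)$ bounds. Their argument, in Lemma B.9, identifies the SGD iterate with the ridge solution up to an error that vanishes with the width. A two-point example shows that this identification fails in the linearized model for all step sizes. We therefore ask what the best step sizes and the best band can achieve.

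Earlier work on SGD in bandits does not settle this. Korda et al. [2015] use SGD with replay; their guarantees need a minimum-eigenvalue condition, and their LinUCB variant is studied empirically. Ding et al. [2021] and Shen et al. [2026] assume well-spread covariates, and Rajaraman and Han [2026] design the exploration themselves. The exponent $3/4$ does arise when online gradient descent serves as a regression oracle [Abbasi-Yadkori et al., 2012, Foster and Rakhlin, 2020]. Those methods refit by least squares or randomize the action, and they give no band around the last iterate.

The closest lower bounds concern other questions. Ma and Scarlett [2026] prove a general $\tilde\Omega(\sqrt{T\gamma_T})$ regret bound for kernel bandits. Lattimore [2023] and Hu and Simchi-Levi [2026] show that adaptive sampling widens regression intervals by a factor $\sqrt{\gamma_T}$; we borrow their idea of correlating queries with past noise. Evron et al. [2022] study forgetting in sequential linear regression through products of projections. We know of no earlier lower bound that covers every step-size rule and band for a one-pass surrogate.

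Our contributions, all in the linearized model, are as follows.

- We construct a band around the last SGD iterate that is valid under adaptive sampling. It gives regret and violation $\tilde O(T^{3/4}\sqrt{\gamma_{\lceil\sqrt T\rceil}})$. For the ReLU tangent kernel on $\mathbb S^{d-1}$ this is $\tilde O(T^{1-1/(4d)})$, which is sublinear in every fixed dimension.
- We show that the violation bound is tight in both $T$ and the information gain, up to logarithms, in the worst case over feature maps and acquisition rules. This covers all query-based step sizes and valid bands with failure probability at most $1/(8T^2)$. The achievable guarantee $\sqrt{\gamma_T}\,T^{3/4}$ is the geometric mean of the claimed $\gamma_T\sqrt T$ and the trivial $T$.
- For the ReLU tangent kernel and a greedy optimizer that knows the objective, we give lower bounds at constant failure probability. On three points, where $\gamma_T=O(\log T)$, the violation is already $\Omega(T^{3/4})$.

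## 2 PROBLEM SETTING

The goal is to solve
$$\min_{x\in\mathcal D}f(x)\quad\text{subject to}\quad c_i(x)\le0,\quad i=1,\dots,K,$$
which we assume has a solution $x^*$. In each of $T\ge2$ rounds, the optimizer queries a point $x_t$ and receives noisy values of all $K+1$ functions. We assume that the minima in the selection rules below are attained. Ties are broken arbitrarily.

## 3 ONE-PASS SURROGATES AND THEIR CONFIDENCE BANDS

### 3.1 THE LINEARIZED NETWORK FOR AN ARBITRARY FUNCTION

Let $f_a$ be the objective or a constraint. Each such function has its own feature map $\phi$ into a Hilbert space, with $\|\phi(x)\|\le1$. One may take the normalized gradient of a network at initialization, or its infinite-width limit. Write $k(x,x')=\langle\phi(x),\phi(x')\rangle$ and $\phi_t=\phi(x_t)$.

An *admissible experiment* consists of a function $f_a=\langle\theta,\phi(\cdot)\rangle$ with $\|\theta\|\le1$, a filtration $(\mathcal F_t)$, and observations $y_t=f_a(x_t)+\eta_t$. The query $x_t$ is $\mathcal F_{t-1}$-measurable. The noise $\eta_t$ is $\mathcal F_t$-measurable and conditionally $1$-sub-Gaussian. These are Assumptions 3.2 and 3.3 of Phan-Trong et al. [2025] with unit constants.

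One-pass SGD starts from $w_0=0$ and computes
$$w_t=w_{t-1}+\alpha_t\big(y_t-\langle w_{t-1},\phi_t\rangle\big)\phi_t,\qquad a_t(x)=\langle w_t,\phi(x)\rangle .$$
Define
$$M_{t,s}=(I-\alpha_t\phi_t\phi_t^\top)\cdots(I-\alpha_{s+1}\phi_{s+1}\phi_{s+1}^\top),\qquad \nu_{t,s}=\sum_{r=s+1}^t\alpha_r\eta_rM_{t,r}\phi_r,$$
with $M_{t,t}=I$. Then
$$w_t-\theta=-M_{t,0}\theta+\nu_{t,0}.\tag{1}$$

### 3.2 NEURAL TANGENT KERNEL AND MAXIMUM INFORMATION GAIN

The maximum information gain is
$$\gamma_n=\sup_{x_1,\dots,x_n\in\mathcal D}\tfrac12\log\det\Big(I+\sum_{i\le n}\phi(x_i)\phi(x_i)^\top\Big).$$
Our statements about the ReLU neural tangent kernel (NTK) use only the following properties.

**Assumption 3.1.** The kernel $k$ is a continuous dot-product kernel on $\mathbb S^{d-1}$, $d\ge2$, with $k(x,x)=1>k(x,x')$ for $x\ne x'$. Its Mercer eigenvalues under the uniform measure, in decreasing order with multiplicity, satisfy $\mu_j\asymp j^{-d/(d-1)}$.

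The normalized ReLU NTK of any fixed depth has these properties; the eigenvalue decay is due to Bietti and Bach [2021]. The assumption implies $\gamma_n=O(n^{1-1/d})$ (Lemma A.5).

### 3.3 CONFIDENCE BANDS

**Definition 3.2.** A *one-pass surrogate* specifies step sizes $\alpha_t\in[0,1]$ and widths $b_t(x)\in[0,\infty]$. Both are deterministic functions of $x_1,\dots,x_t$ and may depend on $T$, $\delta$ and $\phi$. The surrogate is *$\delta$-valid* if, in every admissible experiment, with probability at least $1-\delta$,
$$|a_t(x)-f_a(x)|\le b_t(x)\qquad\text{for all }x\in\mathcal D,\ 0\le t\le T.$$
A constraint's surrogate *rejects* $x$ at time $t$ if $a_t(x)-b_t(x)>0$.

Lemma 3.5 of Phan-Trong et al. [2025] asserts a guarantee of this form for a band $\beta_t\sigma_t(x)+\mathcal E$. Here $\mathcal E$ is a slack and $\sigma_t(x)^2=\phi(x)^\top(I+\sum_{s\le t}\phi_s\phi_s^\top)^{-1}\phi(x)$. Such a band cannot shrink.

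**Proposition 3.3.** *Let $T$ be even, and let $\mathcal D$ contain two points with unit features and inner product $\rho\in(0,1)$. If the band $\beta_t\sigma_t+\mathcal E$, with constants $\beta_t,\mathcal E\ge0$, is $\delta$-valid for some $\delta<1$ and some step sizes, then*
$$\beta_T\sqrt{2/T}+\mathcal E\ge\tfrac12\rho\sqrt{1-\rho^2}.$$

The band below tracks how much of its past SGD still retains. Put $\ell_1=\lceil\log_2T\rceil$ and $\ell_2=\log(2T^2/\delta)$. For each time $t$, define the anchors
$$t_0=t,\qquad t_j=\max\{0,\,2^j(\lfloor t/2^j\rfloor-1)\}\quad(1\le j\le\ell_1).$$
Take $\alpha_t=\alpha=T^{-1/2}$ and
$$b_t(x)=\|M_{t,0}^\top\phi(x)\|+4\alpha\sqrt{\ell_2}\sum_{j=0}^{\ell_1-1}2^{j/2}\|M_{t,t_j}^\top\phi(x)\|.\tag{2}$$

**Lemma 3.4.** *The surrogate (2) is $\delta$-valid. For every query sequence, with $n=\lceil\sqrt T\rceil$,*
$$\sum_{t=1}^Tb_{t-1}(x_t)\le25\,\ell_1\sqrt{\ell_2}\;T^{3/4}\sqrt{\gamma_n}.$$

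### 3.4 ALGORITHM

We use the optimistic selection rule of Xu et al. [2023] with these surrogates.

**Algorithm 1.** Keep one surrogate (2) per function. For $t=1,\dots,T$:

1. Among the points that no constraint rejects at time $t-1$, let $x_t$ minimize the objective's LCB $a_{t-1}-b_{t-1}$. If there is no such point, choose $x_t$ arbitrarily.
2. Observe all functions at $x_t$ and take one SGD step for each.

## 4 THEORETICAL ANALYSIS

### 4.1 METRICS

**Definition 4.1.** The cumulative positive regret and the cumulative violations are
$$R_T^+=\sum_{t=1}^T[f(x_t)-f(x^*)]^+,\qquad V_{c_i,T}=\sum_{t=1}^T[c_i(x_t)]^+ .$$

### 4.2 UPPER BOUND

**Theorem 4.2.** *Let all functions and noises be admissible, and let $n=\lceil\sqrt T\rceil$. With probability at least $1-(K+1)\delta$, Algorithm 1 satisfies*
$$R_T^+\le50\,\ell_1\sqrt{\ell_2}\,T^{3/4}\sqrt{\gamma_{f,n}},\qquad V_{c_i,T}\le50\,\ell_1\sqrt{\ell_2}\,T^{3/4}\sqrt{\gamma_{c_i,n}}\quad\text{for all }i,$$
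*where each information gain refers to that function's kernel. The violation bound holds for every acquisition rule that chooses among the unrejected points. Under Assumption 3.1, the bounds are $\tilde O(T^{1-1/(4d)})$.*

### 4.3 LOWER BOUNDS

The lower bounds use one constraint $c$ and reveal the objective to the optimizer. The constraint noise is i.i.d. centred Gaussian with any fixed variance in $[0,1/4]$. We consider two optimizers.

- The *greedy* optimizer lets $x_{t+1}$ minimize $f$ among the points not rejected at time $t$. This rule maximizes expected improvement when $f$ is known.
- The *greedy optimizer with memory* minimizes $f$ among the points not rejected at any time up to $t$.

Both choose among unrejected points, and both have $R_T^+=0$ whenever the band covers $c$.

**Theorem 4.3.** *There is an absolute constant $C$ such that the following holds whenever $C\log T\le p\le\sqrt T/C$. There are a finite set $\mathcal D$ of unit vectors in $\mathbb R^{p+1}$, with $\phi(x)=x$, and an admissible constraint $c$ with a strictly feasible point. For every one-pass surrogate that is $\delta$-valid with $\delta\le1/(8T^2)$, there is an objective for which the greedy optimizer with memory satisfies*
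$$V_{c,T}\ge\sqrt p\;T^{3/4}/C$$
*with probability at least $1/2$.*

Here $\gamma_T\le\frac{p+1}2\log(1+T)$. At $\delta=1/(8T^2)$, Theorems 4.2 and 4.3 therefore agree within a factor $O(\log^2T)$.

The idea of the proof is that SGD turns mean-zero noise into a drift. Suppose that the noise at each point is negatively correlated with the component of the next query along a hidden direction $v$. The next updates then push the weights along $v$. This can be arranged without changing the law of the queries, so a valid band must allow for a drift in every direction at once. Spending more than about $\sqrt T$ rounds on a point weakens the drift, but only $O(\sqrt T)$ points can be treated this way.

**Theorem 4.4.** *Let $k$ satisfy Assumption 3.1, let $\delta\le1/4$, and let $T\ge C_k$, where $C_k$ depends only on $k$ and $d$. In each case below there are admissible $f$ and $c$, with a feasible point, such that the greedy optimizer with any $\delta$-valid one-pass surrogate satisfies the stated bound with probability at least $1-\delta$.*

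*(a) On a three-point subset of $\mathbb S^{d-1}$ that depends on $T$, we have $\gamma_T\le\frac32\log(1+T)$ and $V_{c,T}\ge T^{3/4}/C_k$.*

*(b) On $\mathcal D=\mathbb S^{d-1}$, we have $V_{c,T}\ge T^{1-1/(2d+2)}/C_k$.*

Part (a) matches Theorem 4.2 up to logarithms. The exponent in part (b) should be compared with $\sqrt{T\gamma_T}=O(T^{1-1/(2d)})$: it is that exponent in one more dimension.

**Remark 4.5.** These are lower bounds for the stated surrogates and optimizers, and are not minimax bounds over all algorithms. They do not cover replay, bands that read the labels, bands valid for only one query rule, or nonlinear finite-width training. On the whole sphere, a gap remains between the exponents $1-\frac1{2d+2}$ and $1-\frac1{4d}$.

## 5 CONCLUSION

In the linearized model, an LCB filter around the one-pass SGD iterate cannot guarantee violation $\gamma_T\sqrt T$ with any query-based step sizes and valid band. Its optimal worst-case guarantee, uniformly over acquisition rules and at failure probability $1/(8T^2)$, is $\sqrt{\gamma_T}\,T^{3/4}$ up to logarithms. The band (2) attains this rate and also gives sublinear regret for the ReLU NTK. The exact exponent on the sphere remains open.

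# Appendix

## A DETAILED THEORETICAL ANALYSIS

### A.1 PROOFS OF THE MAIN RESULTS

We repeatedly use that consecutive steps at one unit feature $\psi$ merge:
$$\prod_s(I-\alpha_s\psi\psi^\top)=I-\lambda\psi\psi^\top,\qquad\lambda=1-\prod_s(1-\alpha_s)\in[0,1].\tag{3}$$

#### A.1.1 Proof of Proposition 3.3

Call the points $x$ and $x'$. Let $\theta$ be the unit vector in the span of their features with $f_a(x)=0$ and $f_a(x')=\sqrt{1-\rho^2}$. Without noise, query $x$ for $T/2$ rounds and then $x'$ for $T/2$ rounds.

The weights stay zero in the first half, so $w_T=A\phi(x')$ for some scalar $A$. The errors at the two points are $A\rho$ and $A-\sqrt{1-\rho^2}$. The first minus $\rho$ times the second equals $\rho\sqrt{1-\rho^2}$, so one of them has modulus at least half of this. Finally, $\sigma_T^2\le2/T$ at both points. ∎

#### A.1.2 Proof of Lemma 3.4

**Validity.** For $j\ge1$ we have $t-t_j=\min\{t,\,2^j+(t\bmod2^j)\}$. Hence $t=t_0\ge t_1\ge\dots\ge t_{\ell_1}=0$ and $t_j-t_{j+1}\le2^{j+2}$. Splitting the noise at the anchors gives
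$$\nu_{t,0}=\sum_{j=0}^{\ell_1-1}M_{t,t_j}\,\nu_{t_j,t_{j+1}}.$$
On the event of Lemma A.2, $\|\nu_{t_j,t_{j+1}}\|\le4\alpha\sqrt{2^j\ell_2}$ for all $t$ and $j$. Validity follows from (1) and Cauchy–Schwarz.

**Total width.** For $t\ge s$,
$$M_{t,s}^\top M_{t,s}-M_{t+1,s}^\top M_{t+1,s}\succeq\alpha M_{t,s}^\top\phi_{t+1}\phi_{t+1}^\top M_{t,s}.$$
Take traces and sum over $t$. Since $\alpha T\le n$, Lemma A.1(iii) gives, for every $s$,
$$\sum_{t=s}^{T-1}\|M_{t,s}^\top\phi_{t+1}\|^2\le14\gamma_n/\alpha.\tag{4}$$
By Cauchy–Schwarz, the first term of (2) contributes at most $\sqrt{14T\gamma_n/\alpha}$.

For fixed $j<\ell_1$, the anchors $t_j$ with $t<T$ are multiples of $2^j$, so they take at most $2T/2^j$ values. Applying (4) to each value gives
$$\sum_{t<T}\|M_{t,t_j}^\top\phi_{t+1}\|^2\le\frac{28T\gamma_n}{2^j\alpha}.$$
Level $j$ therefore contributes at most $4T\sqrt{28\ell_2\alpha\gamma_n}$. Substitute $\alpha=T^{-1/2}$ and use $\sqrt{14}+4\sqrt{28}<25$. ∎

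#### A.1.3 Proof of Theorem 4.2

With probability at least $1-(K+1)\delta$, all bands cover their functions. Then $x^*$ is never rejected. Any unrejected $x_t$ satisfies $c_i(x_t)\le2b_{t-1}(x_t)$, with the band of $c_i$. With the objective's surrogate, the choice in Algorithm 1 gives
$$f(x_t)\le(a_{t-1}-b_{t-1})(x^*)+2b_{t-1}(x_t)\le f(x^*)+2b_{t-1}(x_t).$$
Sum these inequalities using Lemma 3.4. The last assertion follows from Lemma A.5. ∎

#### A.1.4 Proof of Theorem 4.3

**The instance.** Set
$$\kappa=\frac1{400},\qquad n=\lceil\sqrt T\rceil,\qquad\omega=\kappa\sqrt{p/n},\qquad\epsilon=\frac{\kappa^3\omega}{128}.$$
For large $C$ we have $\omega\le\kappa^2$. For $u\in\mathcal U=\{\pm p^{-1/2}\}^p$, put $x(u)=(\sqrt{1-\omega^2},\,\omega u)$. The domain consists of these points and $(-1,0)$. The constraint has parameter $\theta=(\epsilon,0)$. Thus $c\ge\epsilon/2$ at every $x(u)$, and $(-1,0)$ is strictly feasible.

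Draw $u_1,\dots,u_T$ independently and uniformly from $\mathcal U$. Let $f$ rank the points $x(u_j)$ first, in order of first appearance, and rank the others in a fixed order. We show that $V_{c,T}\ge\epsilon T/2$ with probability at least $1/2$ over the list and the noise. Some fixed list then proves the theorem. Below we identify $u$ with $x(u)$ when speaking of queries and rejections.

**Blocks and failures.** The optimizer moves through the list. *Block $j$* consists of the rounds $\tau_{j-1}<t\le\tau_j$ spent on entry $j$, where $\tau_0=0$. It ends when $u_j$ has been rejected, in which case it is *complete*, or when time runs out. Put
$$\lambda_j(t)=1-\prod_{\tau_{j-1}<s\le t}(1-\alpha_s),\qquad\lambda_j=\lambda_j(\tau_j).$$

For $J\le i\le T$, say that block $J$ *fails through $i$* if $u_i$ is rejected at some time $t\in[\tau_{J-1},\tau_J]$, and either $i>J$ or $\lambda_J(t)<1-\kappa$. Before the first failure, every complete block $j$ is nonempty, $u_j$ is rejected at time $\tau_j$, and $\lambda_j\ge1-\kappa$. If no block fails, all $T$ queries come from the list and $V_{c,T}\ge\epsilon T/2$.

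Let $E$ be the event that every rejection in the run has $b_t(x)<2\epsilon$. Lemma A.3(ii) gives $\Pr(E)\ge1-\delta$. Let $F_{J,i}$ be the event that $E$ holds, that blocks $1,\dots,J-1$ are complete and do not fail, and that block $J$ fails through $i$. It suffices to prove
$$\Pr(F_{J,i})\le\delta+C'e^{-p/C'}\tag{5}$$
for an absolute constant $C'$. Indeed, the total failure probability is then at most $\delta+T^2(\delta+C'e^{-p/C'})\le1/2$.

Fix $J$ and $i$. Condition on $v=u_i$ and on the whole noise sequence of the run. The other list entries remain independent and uniform. The length and the step sizes of block $j$ are now determined by $u_1,\dots,u_j$.

**A second experiment.** We construct an admissible experiment with the *same queries*, but a different parameter $\theta'$ and different noise. It has the same step sizes and band, and its noise vanishes after time $\tau_{J-1}$. Write its error vector at that time as
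$$e=w'_{\tau_{J-1}}-\theta'=(e^0,h)\in\mathbb R\times\mathbb R^p.$$
We will show that on $F_{J,i}$, outside an event of probability $C'e^{-p/C'}$, there is $\Delta\ge16\epsilon/\kappa$ with
$$\omega\langle h,v\rangle\ge\Delta,\qquad\omega|\langle h,u_{J-1}\rangle|\le\frac\Delta8\ \ (\text{if }J\ge2),\qquad\omega|\langle h,u_J\rangle|\le\frac\Delta8\ \ (\text{if }i>J).\tag{6}$$
Moreover, $e^0=0$ if $J=1$.

To deduce (5), suppose that $F_{J,i}$ and (6) hold and that the band covers in the second experiment. If $J\ge2$, then $u_{J-1}$ is rejected at time $\tau_{J-1}$, so $|\langle e,x(u_{J-1})\rangle|<2\epsilon\le\Delta/8$. Hence $\sqrt{1-\omega^2}\,|e^0|\le\Delta/4$, which also holds for $J=1$. It follows that $\langle e,x(v)\rangle\ge3\Delta/4$. If $i>J$, it also follows that $|\langle e,x(u_J)\rangle|\le3\Delta/8$.

At a time $t\in[\tau_{J-1},\tau_J]$, the error vector is
$$e-\lambda_J(t)\langle e,x(u_J)\rangle\,x(u_J).$$
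Its inner product with $x(v)$ is at least $3\Delta/8$ if $i>J$. It is at least $3\kappa\Delta/4$ if $i=J$ and $\lambda_J(t)<1-\kappa$. Both numbers exceed $2\epsilon$, so $b_t(x(v))>2\epsilon$ at the time of failure. This contradicts $E$. The band fails to cover with probability at most $\delta$, which proves (5).

It remains to construct the experiment. For $j<J$, put $\xi_j=\sqrt p\,\langle u_j,v\rangle$. These are independent normalized Rademacher sums. In particular, they are $1$-sub-Gaussian, with $\mathbb E\xi_j^2=1$ and $\mathbb E\xi_j^4\le3$.

**Case $J\le n$: the initial error survives.** Take $\theta'=-(0,v)$ and no noise. By Lemma A.4 and Hoeffding's inequality, outside an event of probability $C'e^{-p/C'}$ we have $\sum_{j<J}\xi_j^2\le3n$ and $|\langle u,v\rangle|\le\kappa$ for the entries $u=u_{J-1},u_J$ required in (6). Equation (3) and Lemma A.1(i) give
$$\|e-(0,v)\|^2\le\frac{\kappa^2}n\sum_{j<J}\xi_j^2\le3\kappa^2.$$
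Thus $\langle h,v\rangle\ge1/2$ and $|\langle h,u\rangle|\le3\kappa$ for those entries. So (6) holds with $\Delta=\omega/2$.

**Case $J>n$: the noise creates an error.** Renumber so that blocks $J-n,\dots,J-1$ become $1,\dots,n$, and $u_J$ becomes $u_{n+1}$. Take $\theta'=0$ and $Z=\kappa/2$.

*Step 1: the noise.* For $1\le j\le n$, let $G_j$ be an independent half-normal variable multiplied by the sign of $\xi_j$, using a fair sign if $\xi_j=0$. The pairs $(u_j,G_j)$ are i.i.d., and $G_j$ is standard normal. Hölder's inequality gives $\mathbb E|\xi_j|\ge1/\sqrt3$, so $\mathbb E[G_j\xi_j]\ge0.46$.

Let $\chi_j$ indicate that block $j$ is complete, has $\lambda_j\ge1/2$, and has length at most $n/\kappa^2$. For a block that is never reached, put $\lambda_j=\chi_j=0$.

A noise vector $\eta$ in block $j$ adds $\langle\pi,\eta\rangle x(u_j)$ to the weights at the end of the block, where $\pi_t=\alpha_t\prod_{t<s\le\tau_j}(1-\alpha_s)$. These coefficients sum to $\lambda_j$, so $\|\pi\|\ge Z/\sqrt n$ when $\chi_j=1$. For $1\le j<n$ with $\chi_j=1$, choose
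$$\eta=\frac Z{\sqrt n\,\|\pi\|}\Big(-G_{j+1}\hat\pi+(I-\hat\pi\hat\pi^\top)\Gamma_j\Big),\qquad\hat\pi=\pi/\|\pi\|,$$
where $\Gamma_j$ is a fresh standard Gaussian vector. Use zero noise in all other rounds.

Reveal the coordinates of $\eta$ one round at a time, and reveal $(u_{j+1},G_{j+1})$ at the end of block $j$. Given the past at the start of the block, these coordinates are independent centred Gaussians of variance at most $1$. Every query is predictable. The experiment is therefore admissible.

*Step 2: the recursion.* Put $\zeta_j^*=-ZG_{j+1}/\sqrt n$ and $\zeta_j=\chi_j\zeta_j^*$ for $1\le j<n$. Set both to zero for $j=0$ and $j=n$. Let $e_j=(e_j^0,h_j)$ be the error after block $j$, so that $e_0=0$. Write
$$r_j=\langle e_{j-1},x(u_j)\rangle,\qquad r_j'=\langle e_j,x(u_j)\rangle,\qquad r_0'=0.$$
Then
$$r_j'=(1-\lambda_j)r_j+\zeta_j,\qquad e_j=e_{j-1}+(r_j'-r_j)x(u_j),\qquad\|e_j\|^2=\|e_{j-1}\|^2+r_j'^2-r_j^2.\tag{7}$$
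The last identity is the energy relation of adaptive filtering [Rupp and Sayed, 1996].

Let $\tilde h_j=h_j-\omega\zeta_ju_j$, with $\tilde h_0=0$. This is the last $p$ coordinates of $(I-\lambda_jx(u_j)x(u_j)^\top)e_{j-1}$, so it is determined before $(u_{j+1},G_{j+1})$ is drawn. Hence
$$X_j=\sqrt p\,\langle\tilde h_{j-1},u_j\rangle/\|\tilde h_{j-1}\|$$
is conditionally $1$-sub-Gaussian, with the convention $0/0=0$. This holds for $j\le n$, and for $j=n+1$ when $i>J$.

*Step 3: concentration.* Since $n\ge p$, the following hold outside an event of probability $C'e^{-p/C'}$.

- Each of $\sum_{j=1}^nG_j^2$, $\sum_{j=1}^n\xi_j^2$ and $\sum_{j=1}^nX_j^2$ is at most $3n$, by Lemma A.4.
- $\sum_{j=1}^{n-1}(1-\chi_j)G_{j+1}^2\le2\sum_{j=1}^{n-1}(1-\chi_j)+\kappa^2n$, by Lemma A.4, since $\chi_j$ is determined before $G_{j+1}$.
- $\sum_{j=1}^{n-1}G_{j+1}(\xi_{j+1}-\xi_j)\ge n/3$. The terms are sub-exponential with mean at least $0.46$. Apply Bernstein's inequality separately to the even and the odd terms, each family being i.i.d.
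- $|X_n|\le\kappa^2\sqrt p$, and $|X_{n+1}|\le\kappa^2\sqrt p$ if $i>J$, by the sub-Gaussian tail bound.

*Step 4: the drift.* Assume these events and $F_{J,i}$. Norms of scalar sequences are Euclidean norms over $1\le j\le n$.

Every $\lambda_j$ is at least $1-\kappa$. Summing the last identity in (7) gives
$$\|r\|\le\|r'\|\le\kappa\|r\|+\|\zeta\|\le\kappa\|r\|+\sqrt3Z.$$
Therefore $\|r\|$, $\|r'\|$, $\|e_j\|$ and $\|\tilde h_j\|$ are all at most $2Z$. At most $T\kappa^2/n\le\kappa^2n$ blocks are longer than $n/\kappa^2$, so $\|\zeta-\zeta^*\|\le\sqrt3\kappa Z$. Thus
$$\|r'-\zeta^*\|\le4\kappa Z.\tag{8}$$

Both $|\langle h_{j-1},u_j\rangle|$ and $|\langle h_j,u_j\rangle|$ are at most
$$m_j:=2Z|X_j|/\sqrt p+\omega\big(|\zeta_{j-1}|+|r_j|+|r_j'|\big).$$
Moreover, $\omega\|m\|\le2\sqrt3\kappa Z+6\omega^2Z\le4\kappa Z$. We have $r_1=r_0'=0$, and $r_j-r_{j-1}'=\omega\langle h_{j-1},u_j-u_{j-1}\rangle$ for $j\ge2$. So the sequence $(r_j-r_{j-1}')_j$ has norm at most $8\kappa Z$.

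Together with (8), this shows that $(r_j'-r_j)_j$ is within $16\kappa Z$ of $(\zeta_j^*-\zeta_{j-1}^*)_j$. By (7) and summation by parts,
$$\begin{aligned}\langle h_n,v\rangle&=\frac\kappa{\sqrt n}\sum_{j=1}^n(r_j'-r_j)\xi_j\\&\ge\frac\kappa{\sqrt n}\Big(\frac Z{\sqrt n}\sum_{j=1}^{n-1}G_{j+1}(\xi_{j+1}-\xi_j)-16\kappa Z\sqrt{3n}\Big)\\&\ge\kappa Z\Big(\frac13-16\sqrt3\,\kappa\Big)\ge\frac{\kappa Z}4.\end{aligned}$$

Finally, $|\langle h_n,u_n\rangle|\le m_n\le8\kappa^2Z\le\kappa Z/32$. If $i>J$, then $|\langle h_n,u_{n+1}\rangle|\le2\kappa^2Z$, because $\tilde h_n=h_n$. Hence (6) holds with $\Delta=\omega\kappa Z/4=16\epsilon/\kappa$. ∎

#### A.1.5 Proof of Theorem 4.4

Fix points $o,q$ with $\rho=k(o,q)\in(0,1)$. For $0<\epsilon\le1/8$, to be chosen, define
$$f=-k(o,\cdot),\qquad c=\epsilon\big(k(o,\cdot)-\rho\,k(q,\cdot)\big),\qquad\mathcal C=\{x\in\mathcal D:k(o,x)\ge(1+\rho)/2\}.$$
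The constraint has norm at most $\epsilon$, the point $q$ is feasible, and $c\ge\epsilon(1-\rho)/2$ on $\mathcal C$. The greedy optimizer queries $o$ whenever $o$ is unrejected. It stays in $\mathcal C$ whenever some point of $\mathcal C$ is unrejected.

Work on the event of Lemma A.3(ii). Suppose that all of $\mathcal C$ is rejected simultaneously at some time before $T$, and let $\tau$ be the first such time. We derive a contradiction, which proves $V_{c,T}\ge\epsilon T(1-\rho)/2$. Put $M=M_{\tau,0}$. By Lemma A.3(i),
$$\|M^\top\phi(x)\|<2\epsilon\qquad\text{for all }x\in\mathcal C.\tag{9}$$

**Rejecting $o$ forces small steps.** Let $L=\lfloor1/(64\epsilon^2)\rfloor$. Call $t\le\tau$ a *checkpoint* if $o$ is rejected at time $t$. For a checkpoint $t$, put $z_s=M_{t,s}^\top\phi(o)$ and $\pi_s=\alpha_s\langle z_s,\phi_s\rangle$. Then $z_t=\phi(o)$ and $z_{s-1}=z_s-\pi_s\phi_s$.

Lemma A.3(i) gives $\sum_s\pi_s^2<4\epsilon^2$. Over the last $L$ rounds up to $t$, therefore, $\sum|\pi_s|\le1/4$. In these rounds $\|z_s-\phi(o)\|\le1/4$, so $\langle z_s,\phi_s\rangle\ge k(o,x_s)-1/4\ge1/4$. Consequently, the step sizes in these rounds sum to at most $1$.

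Cut $1,\dots,\tau$ into at most $\lceil T/L\rceil$ intervals of length at most $L$. In each interval, the steps up to its last checkpoint, if it has one, have total size at most $1$. The next step has size at most $1$. All remaining steps are at $o$, and by (3) they merge into one factor with coefficient at most $1$. Hence $M$ is a product of factors $I-\lambda\phi(x)\phi(x)^\top$, with $x\in\mathcal C$ and $\lambda\in[0,1]$, whose coefficients sum to at most
$$N:=3\lceil T/L\rceil\le3+384\epsilon^2T.\tag{10}$$

**Part (a).** Take $\epsilon=T^{-1/4}/25$. By continuity, for large $T$ there is a point $o'$ with $k(o,o')=\sqrt{1-64\epsilon^2}\ge(1+\rho)/2$. Let $\mathcal D=\{o,o',q\}$, so that $\mathcal C=\{o,o'\}$. The unit vector
$$z=\frac{\phi(o')-k(o,o')\phi(o)}{8\epsilon}$$
satisfies $|\langle z,\phi(x)\rangle|\le8\epsilon$ on $\mathcal C$. By (9), $\|M^\top z\|\le1/2$. Lemma A.1(ii) and (10) now give
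$$3/4\le256\epsilon^2N\le768\epsilon^2+98304\,\epsilon^4T.$$
This is false for large $T$. The bound on $\gamma_T$ holds because the features span at most three dimensions.

**Part (b).** Let $W$ be the span of the eigenvectors of $MM^\top$ with eigenvalue below $1/2$. Lemma A.1(iii) gives $\dim W\le28\gamma_N$. By (9), every $\phi(x)$ with $x\in\mathcal C$ has squared distance at most $8\epsilon^2$ from $W$.

Cover the sphere by $N_0$ rotated copies of $\mathcal C$, where $N_0$ depends only on $k$ and $d$. Rotations act isometrically on the closed span of the features. The sum of the corresponding copies of $W$ has dimension at most $28N_0\gamma_N$, and every feature has squared distance at most $8\epsilon^2$ from it.

Under the uniform measure, the mean squared distance of the features from an $m$-dimensional subspace is at least $\sum_{j>m}\mu_j$. Assumption 3.1 and Lemma A.5 therefore give
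$$8\epsilon^2\ge\sum_{j>28N_0\gamma_N}\mu_j\gtrsim(1+\gamma_N)^{-1/(d-1)}\gtrsim N^{-1/d}.$$
Thus $N\gtrsim\epsilon^{-2d}$. This contradicts (10) when $\epsilon$ is a sufficiently small constant multiple of $T^{-1/(2d+2)}$. ∎

### A.2 TECHNICAL LEMMAS

The first two parts of the next lemma are forms of the Widrow–Hoff inequalities of Cesa-Bianchi et al. [1996].

**Lemma A.1.** *Let $M=(I-\lambda_m\psi_m\psi_m^\top)\cdots(I-\lambda_1\psi_1\psi_1^\top)$, with $\lambda_i\in[0,1]$ and $\psi_i\in\phi(\mathcal D)$. Let $S=\sum_i\lambda_i\psi_i\psi_i^\top$, and let $N\ge\sum_i\lambda_i$ be a positive integer. Then for every $z$:*

*(i) $\|Mz-z\|^2\le z^\top Sz$;*

*(ii) $\|z\|^2-\|Mz\|^2\le4z^\top Sz$;*

*(iii) $\operatorname{tr}(I-M^\top M)\le14\gamma_N$.*

*The same statements hold for $M^\top$.*

*Proof.* Let $z_i$ be the image of $z$ under the first $i$ factors. Put $r_i=\langle z_{i-1},\psi_i\rangle$ and $g_i=\langle z,\psi_i\rangle$. Then
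$$\|z_i-z\|^2-\|z_{i-1}-z\|^2\le\lambda_i(2r_ig_i-r_i^2)\le\lambda_ig_i^2,$$
which gives (i).

The quantity $D=\|z\|^2-\|Mz\|^2$ is at least $\sum_i\lambda_ir_i^2$. Also,
$$D\le2\langle z,z-Mz\rangle=2\sum_i\lambda_ir_ig_i\le2\sqrt{D\,z^\top Sz},$$
which gives (ii).

For (iii), start from $U=I$. Repeat $N$ times: add $\psi\psi^\top$ to $U$, where $\psi\in\{\psi_i\}$ maximizes $\psi^\top U^{-1}\psi$. The successive maxima $s_l\le1$ are nonincreasing, and $\sum_l\log(1+s_l)=\log\det U\le2\gamma_N$. The final $U$ therefore satisfies
$$\max_i\psi_i^\top U^{-1}\psi_i\le\frac{2\gamma_N}{N\log2},\qquad\operatorname{tr}(I-U^{-1})\le2\gamma_N.$$
The operator $P=I-M^\top M$ satisfies $0\preceq P\preceq I$ and $P\preceq4S$. Hence
$$\operatorname{tr}P\le\operatorname{tr}(I-U^{-1})+4\operatorname{tr}(U^{-1}S)\le(2+8/\log2)\gamma_N\le14\gamma_N.$$
The transpose is a product of the same form. ∎

**Lemma A.2.** *For a constant step size $\alpha\in(0,1]$, in any admissible experiment, with probability at least $1-\delta$,*
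$$\|\nu_{t,s}\|\le2\alpha\sqrt{(t-s)\ell_2}\qquad\text{for all }0\le s\le t\le T.$$

*Proof.* Let $\eta$ be $1$-sub-Gaussian, $\|\psi\|\le1$ and $0<\mu\alpha^2<1$. With $g$ standard Gaussian on the span of $z$ and $\psi$,
$$\begin{aligned}\mathbb Ee^{\mu\|z+\alpha\eta\psi\|^2/2}&\le\mathbb E_ge^{\sqrt\mu\langle g,z\rangle+\mu\alpha^2\langle g,\psi\rangle^2/2}\\&\le(1-\mu\alpha^2)^{-1/2}\exp\Big(\frac{\mu\|z\|^2}{2(1-\mu\alpha^2)}\Big).\end{aligned}$$
Apply this conditionally with $\psi=\phi_t$, $z=(I-\alpha\phi_t\phi_t^\top)\nu_{t-1,s}$ and $\mu=1/(\alpha^2m)$, where $m\ge2$. Since $\|z\|\le\|\nu_{t-1,s}\|$,
$$\mathbb E\exp\Big(\frac{\|\nu_{t,s}\|^2}{2\alpha^2m}\Big)\le\sqrt{\frac m{m-1}}\;\mathbb E\exp\Big(\frac{\|\nu_{t-1,s}\|^2}{2\alpha^2(m-1)}\Big).$$
Iterating from $m=2(t-s)$ gives $\mathbb E\exp\big(\|\nu_{t,s}\|^2/(4\alpha^2(t-s))\big)\le\sqrt2$. Apply Markov's inequality and a union bound over at most $T^2$ pairs. ∎

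**Lemma A.3.** *Consider a $\delta$-valid one-pass surrogate with $\delta\le1/4$.*

*(i) For every query sequence, every $t$ and every $x$,*
$$b_t(x)\ge\|M_{t,0}^\top\phi(x)\|,\qquad b_t(x)^2\ge\sum_{s\le t}\alpha_s^2\langle M_{t,s}^\top\phi(x),\phi_s\rangle^2.$$

*(ii) Suppose that the constraint has norm at most $\epsilon\le1/2$ and that the noise is conditionally $\frac12$-sub-Gaussian. Then, with probability at least $1-\delta$, every rejection has $b_t(x)<2\epsilon$.*

*Proof.* For (i), run the given sequence nonadaptively and use (1). Zero noise and a unit $\theta$ parallel to $M_{t,0}^\top\phi(x)$ give the first inequality. With $\theta=0$ and standard Gaussian noise, the error at $x$ is a centred Gaussian whose variance is the displayed sum. Its modulus exceeds one standard deviation with probability above $1/4$, which gives the second inequality.

For (ii), keep the queries and double both the parameter and the noise. This experiment is admissible, and its errors are doubled. Hence $|a_t-c|\le b_t/2$ throughout the original run with probability at least $1-\delta$. A rejection then implies $b_t(x)<a_t(x)\le\epsilon+b_t(x)/2$. ∎

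**Lemma A.4.** *Let $X_1,\dots,X_n$ be adapted, with $X_j$ conditionally $s_j$-sub-Gaussian for predictable $s_j\in[0,1]$. Then*
$$\Pr\Big(\sum_jX_j^2>2\sum_js_j^2+4y\Big)\le e^{-y}\qquad\text{for all }y>0.$$

*Proof.* For a standard normal $g$, we have $e^{X^2/4}=\mathbb E_ge^{gX/\sqrt2}$. The conditional mean of $e^{X_j^2/4}$ is thus at most $(1-s_j^2/2)^{-1/2}\le e^{s_j^2/2}$. Apply Markov's inequality to the resulting supermartingale. ∎

**Lemma A.5.** *Under Assumption 3.1, $\gamma_n=O(n^{1-1/d})$.*

*Proof.* Let $\Sigma=\mathbb E[\phi(x)\phi(x)^\top]$ under the uniform measure, and let $S=\sum_{i\le n}\phi(x_i)\phi(x_i)^\top$. By concavity,
$$\log\det(I+S)\le\log\det(I+n\Sigma)+\operatorname{tr}\big((I+n\Sigma)^{-1}(S-n\Sigma)\big).$$
Rotation invariance makes $\phi(x)^\top(I+n\Sigma)^{-1}\phi(x)$ constant in $x$, so the trace vanishes. Finally, $\sum_j\log(1+n\mu_j)=O(n^{1-1/d})$. ∎
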